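\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dig}{dig}
\allowdisplaybreaks

\begin{document}
\title[An Alexandrov theorem for optimal value functions]{An Alexandrov theorem and exactness of generalized Hessian estimates for optimal value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
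We study the optimal value function of a parametric nonlinear program with $m$ decision variables, assuming only the Mangasarian--Fromovitz condition and locally bounded solutions. Known upper estimates of its generalized Hessian rest on a linearized Karush--Kuhn--Tucker system, which may be singular at every parameter. We ask what this system returns at a typical parameter of a fixed problem. For data of class $C^{m+1}$, we prove that at almost every parameter all solutions and all multipliers give the same symmetric matrix, the approximate derivative of the gradient of the value function. Whether this matrix is a true second derivative is a separate matter, since the value function is in general neither semiconcave nor semiconvex. We prove that it is, almost everywhere, if the data belong to the H\"older class $C^k$ with $k>m+\sqrt{(m-1)^2+1}$. The estimate then equals the regular generalized Hessian almost everywhere. For every $m\geq 2$, examples show that neither exponent can be lowered.
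\end{abstract}
\maketitle

\section{Introduction}
\subsection{Aim of the work}
Let $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^p$ be twice continuously differentiable. This paper concerns the optimal value function and the solution map
\begin{equation}\label{phi}
\varphi(x):=\min_y\{f(x,y)\mid g(x,y)\leq 0\},\qquad S(x):=\arg\min_y\{f(x,y)\mid g(x,y)\leq 0\}.
\end{equation}
We write $L(x,y,u):=f(x,y)+u^\top g(x,y)$ for the Lagrangian and $\Lambda(x,y)$ for the set of Lagrange multipliers. The following assumption is in force throughout.
\begin{itemize}
\item[(A)] The map $S$ has nonempty values and is locally bounded, and the Mangasarian--Fromovitz constraint qualification (MFCQ) holds at each point of $\gph S$.
\end{itemize}

Zemkoho \cite{Zem} derived upper estimates of the generalized Hessian $\partial^2\varphi$, the coderivative of the subdifferential of $\varphi$. To recall their form, take $y\in S(x)$ and $u\in\Lambda(x,y)$, and split the constraint indices into
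\[
\eta:=\{i\mid g_i<0\},\qquad \theta:=\{i\mid g_i=0,\ u_i=0\},\qquad \nu:=\{i\mid u_i>0\}.
\]
Here and in the next formula, all functions are evaluated at $(x,y,u)$. For $u^*\in\R^p$, let $\mho(u^*)$ consist of the pairs $(a,c)\in\R^m\times\R^p$ such that, with $b:=u^*+\nabla_yg\,a$, we have $b_\nu=0$, $c_\eta=0$, and for each $i\in\theta$ either $b_ic_i=0$ or $b_i,c_i>0$. Put
\begin{equation}\label{H}
\cH(x,y,u)(x^*):=\left\{\nabla^2_{xx}L\,x^*+\nabla^2_{xy}L\,a+\nabla_xg^\top c\;\left|\;
\begin{array}{l}
\nabla^2_{yx}L\,x^*+\nabla^2_{yy}L\,a+\nabla_yg^\top c=0\\
(a,c)\in\mho(\nabla_xg\,x^*)
\end{array}\right.\right\},
\end{equation}
where $\nabla^2_{xy}L$ is an $n\times m$ matrix. When $g$ does not depend on $x$, \cite[Theorem 4.1]{Zem} gives, under convexity and qualification conditions, the estimate
\begin{equation}\label{upper}
\partial^2\varphi(x|\xi)(x^*)\subseteq\bigcup\big\{\cH(x,y,u)(x^*)\mid y\in S(x),\ u\in\Lambda(x,y),\ \nabla_xL(x,y,u)=\xi\big\}.
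\end{equation}
The set $\mho(\nabla_xg\,x^*)$ also enters the estimates of \cite{Zem} for perturbed constraints. The last section of that paper warns that such estimates can be too large, and proposes to use their elements heuristically in a Newton method.

This raises the question that we answer here. \emph{For a fixed, possibly degenerate problem, is \eqref{H} the correct second derivative of $\varphi$ at almost every parameter?} It is not even clear that there is a second derivative to be found. Alexandrov's theorem does not apply, since both $|x|$ and $-|x|$ are value functions of problems satisfying (A).

Earlier results are of two kinds. The first kind imposes regularity at the point in question. Fiacco's Hessian formula \cite[Chapter 3]{Fia} requires linear independence of the active gradients (LICQ), strict complementarity, and second order sufficiency. Directional expansions and generalized Taylor formulas are available under various second order or stability conditions \cite{BS,BKK,Sha}. The formula closest to ours is the pseudoinverse formula of Kwon, Kwon, Wright, and Nowak \cite[Theorems 3.1 and B.2]{KKWN}. It allows multiple solutions, but assumes a fixed convex feasible set, a Lipschitz solution map, LICQ, and strict complementarity. Results of the second kind show that the classical regularity conditions hold after a generic perturbation of the data; see \cite{DIL,SR} and, for almost every $x$ in \eqref{phi}, the recent paper \cite{JHHZ}. They do not cover a prescribed problem, where these conditions may fail for all $x$.

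At first order, Bolte, Pauwels, and Traor\'e \cite{BPT} proved for semialgebraic or, more generally, definable data satisfying the MFCQ that the vectors $\nabla_xL$ form a conservative field for $\varphi$, and hence equal $\nabla\varphi$ almost everywhere. For definable data, $\varphi$ is also $C^2$ outside a closed null set, by cell decomposition. We assume no definability. To our knowledge, Theorems \ref{exact} and \ref{alex} below are new even for $C^\infty$ data.

\subsection{Summary of the results and outline of the paper}
The answer depends on the smoothness of the data, through two different exponents. Neither involves the number of parameters or of constraints.

First let $f$ and $g$ be of class $C^{m+1}$. We show in Theorem \ref{exact} that, for almost every $x$, the gradient $\nabla\varphi$ has a symmetric approximate derivative $H(x)$, and
\begin{equation}\label{main1}
\cH(x,y,u)(x^*)=\{H(x)x^*\}\quad\text{for all }y\in S(x),\ u\in\Lambda(x,y),\ x^*\in\R^n.
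\end{equation}
In particular, Fiacco's formula holds with a pseudoinverse at every solution and every multiplier. For $m\geq2$ and $2\leq k<m+1$, there is an unconstrained $C^k$ problem for which \eqref{main1} fails on a whole interval (Example \ref{ex1}).

An approximate derivative ignores sets of density zero, whereas coderivatives do not. Our main result, Theorem \ref{alex}, closes this gap. If the data belong to the H\"older class $C^k$ with
\begin{equation}\label{km}
k>k_m:=m+\sqrt{(m-1)^2+1},
\end{equation}
then the Clarke subdifferential $\bar\partial\varphi$ is differentiable at almost every $x$:
\begin{equation}\label{main2}
\bar\partial\varphi(x')\subseteq\nabla\varphi(x)+H(x)(x'-x)+o(|x'-x|)\B\qquad\text{as }x'\to x.
\end{equation}
Consequently, the inclusion \emph{opposite} to \eqref{upper} holds almost everywhere, and \eqref{upper} is an equality at almost every point where it is valid. The exponent $k_m$ is sharp. For $m\geq2$ and $2\leq k<k_m$, Theorem \ref{sharp} gives a $C^k$ problem with one parameter, a linear objective, and two constraints, whose value function has no second order Taylor expansion at any point of a set of positive measure. Note that $k_2=2+\sqrt2$, and that $2m-1<k_m<2m$ for $m\geq2$. So among the integer classes, $C^{2m}$ suffices and $C^{2m-1}$ does not.

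Section \ref{tools} collects the tools, and Section \ref{first} treats the gradient of $\varphi$. Equality \eqref{main1} is proved in Section \ref{second} by means of Morse's decomposition \cite{Mor}, in a parametric form due to Moreira \cite{Mra}. Section \ref{third} proves \eqref{main2}. There we use Yomdin's method of replacing smooth functions by Taylor polynomials on a grid and applying uniform semialgebraic bounds \cite{Yom,YC}; see also \cite{Yom2} for maxima of smooth families. The two sharpness examples use Cantor sets in the manner of Whitney \cite{Whi}. Section \ref{final} discusses the limits of the results.

\section{Notation and tools}\label{tools}
We write $z=(x,y)$, and $\nabla$ without a subscript differentiates in all arguments. The closed unit ball is $\B$, and $B(x,\rho)$ is an open ball. For a set $A$, its Lebesgue measure, boundary, and open $\rho$-neighborhood are $\vol A$, $\bd A$, and $A^\rho$. For noninteger $k$, the class $C^k$ consists of the functions whose derivatives of order $\lfloor k\rfloor$ are locally H\"older continuous with exponent $k-\lfloor k\rfloor$.

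The MFCQ at $z$ means that some $\bar d\in\R^m$ satisfies $\nabla_yg_i(z)\bar d<0$ for all active $i$. Under (A), $\varphi$ is locally Lipschitz, $\gph S$ is closed, and $\Lambda(z)$ is a nonempty bounded polyhedron for $z\in\gph S$; see \cite{GD,BS}. The \emph{generalized Hessian} at $x$ for $\xi\in\bar\partial\varphi(x)$ is
\[
\partial^2\varphi(x|\xi)(x^*):=\{\xi^*\mid(\xi^*,-x^*)\in N_{\gph\bar\partial\varphi}(x,\xi)\},
\]
where $N$ is the limiting normal cone. The \emph{regular generalized Hessian} $\widehat\partial^2\varphi\subseteq\partial^2\varphi$ is defined in the same way from the polar of the contingent cone.

A map is \emph{approximately differentiable} at $x$ if its restriction to some measurable set of density one at $x$ is differentiable there. A function $\psi$ is \emph{semiconcave} if $\psi-c|\cdot|^2$ is concave for some $c$. We use two classical facts; see \cite[Theorem 3.1.16]{Fed} for the first and \cite[Theorems 13.2 and 13.51]{RW} for the second.

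\begin{thm}\label{classical}
{\rm(i)} Let a map $q_0$ be approximately differentiable almost everywhere in $\R^n$. Then almost all of $\R^n$ is covered by countably many compact sets, on each of which $q_0$ coincides with a compactly supported $C^1$ map $q$. Almost everywhere on such a set, $\nabla q$ is the approximate derivative of $q_0$.

{\rm(ii)} A locally semiconcave function satisfies \eqref{main2} at almost every point, with a symmetric matrix.
\end{thm}

The next lemma is a simple version of the decomposition in \cite{Mra,Mor}. We include its short proof.

\begin{lem}\label{morse}
Let $A\subseteq\R^a\times\R^b$, and let $j\geq0$ be an integer. Then $A$ is a countable union of sets $\Psi(T)$ of the following kind. The map $\Psi(x,w)=(x,\psi(x,w))$ is $C^1$ near the set $T\subseteq\R^a\times\R^e$, where $0\leq e\leq b$. Moreover, for every $(x,w)\in T$ and every function $F$ that is $C^j$ near $A$ and vanishes on $A$,
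\[
F(\Psi(x,w'))=o(|w'-w|^j)\qquad\text{as }w'\to w.
\]
\end{lem}
\begin{proof}
We use induction on $j+b$. If $j=0$ or $b=0$, take the identity. Otherwise, let $A_1$ be the set of $(x,y)\in A$ at which $\nabla_yF\neq0$ for some such $F$. By the implicit function theorem, $A_1$ is covered by the images of countably many $C^j$ maps $\Theta$, which are defined on open subsets of $\R^a\times\R^{b-1}$ and preserve $x$. Apply the induction hypothesis to each $\Theta^{-1}(A)$ and compose with $\Theta$. To $A\setminus A_1$, apply the induction hypothesis with $j-1$. Since $\nabla_yF$ vanishes on this set, we get $\nabla_yF(\Psi(x,w'))=o(|w'-w|^{j-1})$. Integration from $w$ to $w'$ completes the proof.
\end{proof}

We deduce a Sard-type statement. It is essential that the right-hand side $q$ need only be $C^1$, as it will stand for $\varphi$ or $\nabla\varphi$.

\begin{prop}\label{sard}
Let $G$ be a $C^m$ map from an open set $W\subseteq\R^n\times\R^m$ to $\R^N$, and let $q:\R^n\to\R^N$ be $C^1$. Then for almost every $x$, and every $y$ with $(x,y)\in W$ and $G(x,y)=q(x)$, there is an $m\times n$ matrix $D$ such that
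\[
\nabla q(x)=\nabla_xG(x,y)+\nabla_yG(x,y)D.
\]
\end{prop}
\begin{proof}
Call a solution of $G(x,y)=q(x)$ \emph{bad} if there is no such $D$. Fix a bad point at which $\nabla_yG$ has rank $\varrho$. It suffices to show that the nearby bad points of the same rank project onto a null set of $\R^n$. After a permutation of the components of $G$, and a local $C^m$ change of variables that preserves $x$, we have $y=(a,b)\in\R^\varrho\times\R^{m-\varrho}$ and $G=(a,\tilde G(x,a,b))$. These changes preserve badness. Write $q=(q^1,q^2)$ accordingly.

The points of rank $\varrho$ form the set $A:=\{\nabla_b\tilde G=0\}$. Apply Lemma \ref{morse} to $A$, with $(x,a)$ as the parameter and $j=m-1$. For each resulting $\psi$ and each component $l$, consider the $C^1$ function
\[
\Theta(x,w):=\tilde G_l\big(x,q^1(x),\psi(x,q^1(x),w)\big)-q^2_l(x).
\]
A bad point in $A$ gives, for some $\psi$, $l$, and $i$, a point $(x,w)$ with
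\begin{equation}\label{Theta}
\Theta(x,w)=0,\qquad\partial_{x_i}\Theta(x,w)\neq0,\qquad\Theta(x,w')=o(|w'-w|^m)\ \text{ as }w'\to w.
\end{equation}
Indeed, the last property follows by applying the lemma to $\nabla_b\tilde G_l$ and integrating. If $\nabla_x\Theta(x,w)$ vanished for all $l$, then the matrix $D$ with blocks $\nabla q^1(x)$ and $0$ would do.

For fixed $\psi,l,i$, the set \eqref{Theta} is Borel, so its projection to $\R^n$ is Lebesgue measurable. By Fubini's theorem we may freeze all coordinates of $x$ except $x_i$. Locally, $|\partial_{x_i}\Theta|\geq c>0$, and the zero set of $\Theta$ is a graph $x_i=\tau(w)$ over a bounded subset of $\R^e$. At the points \eqref{Theta},
\[
c\,|\tau(w')-\tau(w)|\leq|\Theta(\tau(w),w')|=o(|w'-w|^m).
\]
Given $\varepsilon>0$, the corresponding $w$ therefore lie in the increasing union, over $s\in\mathbb N$, of the sets
\[
W_s:=\{w\mid|\tau(w')-\tau(w)|\leq\varepsilon|w'-w|^m\text{ whenever }|w'-w|\leq1/s\}.
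\]
Cover $W_s$ by $Cs^e$ cubes of diameter $1/s$. Since $e\leq m$, the outer measure of $\tau(W_s)$ is at most $C\varepsilon$. Now let $s\to\infty$ and then $\varepsilon\to0$.
\end{proof}

A semialgebraic set has \emph{complexity} at most $N$ if it is described by sign conditions on at most $N$ polynomials of degree at most $N$. The complexity of a map is that of its graph. We need the following facts. All bounds in them depend only on dimensions and complexities, and not on the coefficients of the polynomials. See \cite{vdD} for (S1)--(S3) and \cite{Won,YC} for (S4).
\begin{itemize}
\item[(S1)] A set defined by a fixed first order formula from sets of bounded complexity has bounded complexity. A set-valued map of bounded complexity has a selection of bounded complexity on its domain.
\item[(S2)] A set of bounded complexity meets a line in boundedly many points and intervals. After boundedly many points are removed from an interval, a function of bounded complexity on it is $C^1$ and monotone on each remaining subinterval.
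\item[(S3)] For a semialgebraic function on $A$, let $A_0$ be the largest open subset of $A$ on which it is $C^2$. Then $A\setminus A_0$ has empty interior, and $A_0$ has bounded complexity by (S1).
\item[(S4)] If $A$ has bounded complexity and lies in a cube of side $R$ in $\R^d$, then $\vol\big((\bd A)^\rho\big)\leq C\rho(R+\rho)^{d-1}$ for all $\rho>0$.
\end{itemize}
The following lemma extends (S4) to sets where a semialgebraic function crosses an arbitrary Lipschitz function steeply.

\begin{lem}\label{cross}
Let $Q\subset\R^d$ be a cube of side $R$, and let $a$ be a $C^1$ semialgebraic function of complexity at most $N$ on an open set $A\subseteq Q$. Let $b:Q\to\R$ be Lipschitz with constant $\kappa>0$, and let $0<\rho\leq R$. Then the set
\[
Z:=\{w\in A\mid|a(w)-b(w)|\leq\kappa\rho,\ |\nabla a(w)|\geq2\sqrt d\,\kappa\}
\]
satisfies $\vol(Z^\rho)\leq C(d,N)\,\rho R^{d-1}$.
\end{lem}
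\begin{proof}
The set $Z$ is covered by the $2d$ semialgebraic sets
\[
A_e:=\{w\in A\mid|\nabla a|\geq2\sqrt d\,\kappa,\ \nabla a\cdot e\geq|\nabla a|/\sqrt d\},\qquad e\in\{\pm e_1,\dots,\pm e_d\}.
\]
Let $w\in Z\cap A_e$ and $|w'-w|<\rho$, and put $\tau:=(2\sqrt d+2)\rho$. By (S4) we may discard the points $w'\in(\bd A_e)^{\tau+2\rho}$. Then $B(w,\tau+\rho)\subseteq A_e$. Along the segment from $w$ to $w'+\tau e$, the function $a-b$ increases by at least
\[
2\sqrt d\,\kappa\,(\tau/\sqrt d-\rho)-\kappa(\tau+\rho)=\kappa\rho.
\]
Likewise it decreases by at least $\kappa\rho$ from $w$ to $w'-\tau e$. Hence it has a zero on the segment $w'+[-\tau,\tau]e\subseteq A_e$. A line parallel to $e$ meets $A_e$ in boundedly many intervals, and $a-b$ is strictly increasing on each of them. So the remaining points $w'$ occupy a length at most $C\tau$ on each such line, and only lines through $Q$ occur. Fubini's theorem gives the bound.
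\end{proof}

Finally, we fix the Cantor construction for the examples. Let $0<s<d$ and $\lambda:=2^{-d/s}<1/2$. The only cube of generation $0$ is $[0,1]^d$. A cube of generation $i$ has side $\lambda^i$. Divide it into $2^d$ equal subcubes; its children are the cubes of side $\lambda^{i+1}$ concentric with these subcubes. Label the children $T$ of each cube with the digits $\dig(T)=0,\dots,2^d-1$.

\section{On the gradient of the optimal value function}\label{first}
At a point $x$ of differentiability, put $\ell_x(x'):=\varphi(x)+\nabla\varphi(x)\cdot(x'-x)$. Although $\varphi$ need not be semiconcave, it coincides with semiconcave functions on large sets. This gives the following statement.

\begin{prop}\label{grad}
Let $f$ and $g$ be of class $C^{m+1}$.
\begin{itemize}
\item[(i)] For almost every $x$, we have $\nabla\varphi(x)=\nabla_xL(x,y,u)$ for all $y\in S(x)$ and $u\in\Lambda(x,y)$.
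\item[(ii)] At almost every $x$, the map $\nabla\varphi$ has a symmetric approximate derivative $H(x)$.
\item[(iii)] Almost all of any open ball $X\subset\R^n$ is covered by countably many compact sets $E\subset X$ with the following property. There are $\kappa>0$ and a $\kappa$-Lipschitz $C^1$ map $q:\R^n\to\R^n$ such that $\nabla\varphi=q$ on $E$, $H=\nabla q$ almost everywhere on $E$, and
\begin{align}
\varphi(x')&\leq\ell_x(x')+\kappa|x'-x|^2&&(x\in E,\ x'\in X),\label{Eup}\\
\varphi(x')&\geq\ell_x(x')-2\kappa|x'-x|^2&&(x\in E,\ x'\in E).\label{Elow}
\end{align}
\end{itemize}
\end{prop}
\begin{proof}
By Rademacher's theorem, Theorem \ref{classical}(i) applies to $\varphi$. For each of the resulting $C^1$ functions $\tilde q$ and each $I\subseteq\{1,\dots,p\}$, apply Proposition \ref{sard} to the equation $(f,g_I)(x,y)=(\tilde q(x),0)$. For almost every $x$ and every $y\in S(x)$, with active set $I$, we obtain a matrix $D$ such that
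\[
\nabla g_I\,Z=0,\qquad Z^\top\nabla f=\nabla\varphi(x),\qquad\text{where }Z:=\begin{bmatrix}\mathrm{Id}\\D\end{bmatrix}.
\]
For $u\in\Lambda(x,y)$ it follows that $\nabla_xL=Z^\top\nabla_zL=Z^\top\nabla f$, which proves (i).

Let $\bar d$ be given by the MFCQ at $(x,y)$. If $c$ is large, then for all small $h$ the point $y+Dh+c|h|^2\bar d$ is feasible at the parameter $x+h$. Hence $\varphi(x+h)\leq\ell_x(x+h)+O(|h|^2)$. As $\varphi$ is bounded on $X$, almost all of $X$ is covered by the Borel sets
\[
E_j:=\{x\in X\mid\nabla\varphi(x)\text{ exists and }\varphi\leq\ell_x+j|\cdot-x|^2\text{ on }X\},\qquad j\in\mathbb N.
\]
If $E_j\neq\emptyset$, the function $\psi_j:=\inf_{x\in E_j}(\ell_x+j|\cdot-x|^2)$ is semiconcave on $X$. For $x\in E_j$ it lies between $\varphi$ and $\ell_x+j|\cdot-x|^2$, so that $\nabla\psi_j(x)=\nabla\varphi(x)$. Theorem \ref{classical}(ii), used at density points of $E_j$, proves (ii).

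Now apply Theorem \ref{classical}(i) to $\nabla\varphi$, intersect the resulting sets with the $E_j$, and exhaust the intersections by compact sets. This gives all of (iii) except \eqref{Elow}. That inequality follows from \eqref{Eup} with $x$ and $x'$ exchanged, since $q$ is $\kappa$-Lipschitz.
\end{proof}

\section{Evaluation of the generalized Hessian estimate}\label{second}
\subsection{Case where the data are of class $C^{m+1}$}
Proposition \ref{sard} lets us differentiate the optimality conditions as if the solutions and multipliers were smooth functions of $x$. Below, $\dagger$ denotes the Moore--Penrose inverse.

\begin{thm}\label{exact}
Let $f$ and $g$ be of class $C^{m+1}$. Then \eqref{main1} holds for almost every $x$. Moreover, for almost every $x$, all $y\in S(x)$, all $u\in\Lambda(x,y)$, and all $J$ with $\nu\subseteq J\subseteq\nu\cup\theta$,
\begin{equation}\label{pinv}
H(x)=\nabla^2_{xx}L-
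\begin{bmatrix}\nabla^2_{yx}L\\\nabla_xg_J\end{bmatrix}^{\top}
\begin{bmatrix}\nabla^2_{yy}L&\nabla_yg_J^\top\\\nabla_yg_J&0\end{bmatrix}^{\dagger}
\begin{bmatrix}\nabla^2_{yx}L\\\nabla_xg_J\end{bmatrix}.
\end{equation}
\end{thm}
\begin{proof}
For $T\subseteq\{1,\dots,p\}$, let $W_T$ be the open set on which $\nabla_yg_T$ has independent rows. Define a $C^m$ map $u^T:W_T\to\R^p$, with zero components outside $T$, by
\[
u^T_T(z):=-\big(\nabla_yg_T\nabla_yg_T^\top\big)^{-1}\nabla_yg_T\,\nabla_yf.
\]
For $T=\emptyset$, take $W_T=\R^{n+m}$ and $u^T=0$. If $T$ is the support of a vertex of $\Lambda(z)$, then $z\in W_T$ and this vertex equals $u^T(z)$.

Fix $E$ and $q$ as in Proposition \ref{grad}(iii). For each index set $I$ and each family $\mathcal T$ of subsets of $I$, apply Proposition \ref{sard} on $\bigcap_{T\in\mathcal T}W_T$ to the single system
\[
g_I(z)=0,\qquad\nabla_zL(z,u^T(z))=(q(x),0)\quad(T\in\mathcal T).
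\]
By Proposition \ref{grad}(i), for almost every $x\in E$ and every $y\in S(x)$, the point $z$ solves this system, with $I$ the active set and $\mathcal T$ the family of supports of all vertices of $\Lambda(z)$. Outside a null set of $x$, we thus get one matrix $Z=\left[\begin{smallmatrix}\mathrm{Id}\\D\end{smallmatrix}\right]$ such that, for every vertex $u=u^T(z)$,
\begin{equation}\label{lin}
\nabla g_I\,Z=0,\qquad\nabla^2_{zz}L(z,u)\,Z+\nabla g^\top U=\begin{bmatrix}H(x)\\0\end{bmatrix}.
\end{equation}
Here $U:=\nabla u^T(z)Z$ has zero rows outside the support of $u$. Any multiplier $u$ is a convex combination of vertices with positive weights, and the supports of these vertices lie in the support $\nu$ of $u$. So \eqref{lin} holds for every $u\in\Lambda(z)$, with a matrix $U$ whose rows outside $\nu$ vanish.

The choice $(a,c)=(Dx^*,Ux^*)$ in \eqref{H} shows that $H(x)x^*\in\cH(x,y,u)(x^*)$. Conversely, let $\xi^*$ be the element of \eqref{H} given by some pair $(a,c)$, and put $\zeta:=(x^*,a)$. Then
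\[
\nabla^2_{zz}L\,\zeta+\nabla g^\top c=(\xi^*,0),\qquad\nabla g_\nu\,\zeta=0,\qquad c_\eta=0.
\]
Multiply the first equation by $Z^\top$ and use \eqref{lin} and the symmetry of $H(x)$:
\[
\xi^*=(\nabla^2_{zz}L\,Z)^\top\zeta+(\nabla g\,Z)^\top c=H(x)x^*-U^\top\nabla g\,\zeta=H(x)x^*.
\]
This proves \eqref{main1}. Finally, let $\mathbf M$ and $\mathbf B$ be the middle and last factors in \eqref{pinv}, and let $V:=\left[\begin{smallmatrix}D\\U_J\end{smallmatrix}\right]$. By \eqref{lin}, $\mathbf B=-\mathbf MV$ and $H(x)=\nabla^2_{xx}L+\mathbf B^\top V$. Since $\mathbf B^\top\mathbf M^\dagger\mathbf B=V^\top\mathbf MV=-\mathbf B^\top V$, we get \eqref{pinv}.
\end{proof}

The pair $(Dx^*,Ux^*)$ satisfies $b_\theta=c_\theta=0$, and the converse part uses no condition on $\theta$. So the theorem also holds for the Clarke-type variant of $\mho$ considered in \cite{Zem}.

\subsection{Case where the data are less smooth}
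Below the exponent $m+1$, formula \eqref{pinv} can be wrong even when $\varphi$ is constant and the solution is unique.

\begin{example}\label{ex1}
Let $n=1$ and $m\geq2$, and let $k\in(2,m+1)$ be a noninteger. Take the construction at the end of Section \ref{tools} with $d=m$ and $s=k-1$. For $y$ in the limiting Cantor set $\mathcal C$, let $T_i(y)$ be the cube of generation $i$ that contains $y$, and put
\[
a(y):=\sum_{i\geq1}2^{-mi}\dig(T_i(y)).
\]
Then $a(\mathcal C)=[0,1]$, and each value that is not a dyadic rational is taken once. If $i$ is the last generation in which $y$ and $y'$ share a cube, then $|y-y'|\geq(1/2-\lambda)\lambda^i$ and $|a(y)-a(y')|\leq2^{-mi}=\lambda^{si}$. So $a$ is H\"older continuous on $\mathcal C$ with exponent $s$.

Let $\Gamma:=\{(a(y),y)\mid y\in\mathcal C\}$. To $z'=(x',y')\in\Gamma$ attach the polynomial $P_{z'}(x,y):=\frac12(x-x')^2$. For $z,z'\in\Gamma$, the difference $P_z-P_{z'}$ is affine, and
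\[
|(P_z-P_{z'})(z)|=\tfrac12|x-x'|^2\leq C|z-z'|^k,\qquad|\nabla(P_z-P_{z'})|=|x-x'|\leq C|z-z'|^{k-1}.
\]
These are the hypotheses of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Ste}. It gives a $C^k$ function $F$ with Taylor polynomial $P_z$ at each $z\in\Gamma$. Off $\Gamma$, this extension is a combination of the $P_z$ with nonnegative coefficients, so $F\geq0$. Let $\omega$ be a $C^\infty$ function that vanishes exactly on $\Gamma$ and tends to infinity at infinity.

The problem with $f:=F+\omega^4$ and $g\equiv-1$ satisfies (A). For $x\in(0,1)$ we have $\varphi(x)=0$ and $S(x)=a^{-1}(x)$. At every solution, $\nabla^2_{xx}f=1$ and $\nabla^2_{xy}f=0$. Hence $\cH(x,y,0)(x^*)=\{x^*\}$, whereas $H(x)=0$ and $\partial^2\varphi(x|0)(x^*)=\{0\}$.
\end{example}

\section{Second order differentiability in the absence of semiconcavity}\label{third}
\subsection{Data above the critical exponent}
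We now come to the main result.

\begin{thm}\label{alex}
Let $f$ and $g$ be of class $C^k$ with $k>k_m$. Then, for almost every $x$, inclusion \eqref{main2} holds and
\begin{equation}\label{taylor}
\varphi(x+h)=\varphi(x)+\nabla\varphi(x)\cdot h+\tfrac12h^\top H(x)h+o(|h|^2).
\end{equation}
\end{thm}

The proof works one scale $\sigma$ at a time. At this scale, $\varphi$ behaves like a semiconcave function unless two constraints cross at an angle of at least about $\sigma$. We count the grid cubes where such a crossing occurs, and show that each of them spoils only a small set of parameters.

\begin{proof}
We may assume that $k$ is not an integer. Since $k>k_m\geq m+1\geq2$, Proposition \ref{grad} applies.

\emph{Step 1: local form of the constraints.} Fix $\bar x$, and let $\bar y\in S(\bar x)$. Choose orthonormal coordinates $y=(v,t)\in\R^{m-1}\times\R$ with the $t$-axis along the direction given by the MFCQ. Put $w:=(x,v)\in\R^d$, where $d:=n+m-1$. By the implicit function theorem, there is an open box $N$ around $(\bar x,\bar y)$ in which feasibility is equivalent to
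\[
t\geq\gamma(w):=\max_l\gamma_l(w).
\]
Here $l$ runs through the constraints active at $(\bar x,\bar y)$, the zero set of $g_l$ in $N$ is that of $\hat g_l:=\gamma_l-t$, and the other constraints are inactive on $N$. If no constraint is active, take one constant $\gamma_1$ with $t>\gamma_1$ on $N$. After shrinking $N$, the functions $f$ and $\gamma_l$ have finite $C^k$ norms, and $\nabla g_l$ is a positive multiple of $\nabla\hat g_l$ where $g_l=0$. Choose a smaller open box $N'\ni(\bar x,\bar y)$ with closure in $N$.

Since $S$ is closed and locally bounded, finitely many boxes $N'$ cover the part of $\gph S$ over some open ball $X\ni\bar x$. Let $X'\subseteq X$ be the set of full measure on which Proposition \ref{grad}(i) holds. If $x'\in X'$ and $z'=(x',y')\in N'\cap\gph S$, then there is $\mu'\geq0$ with
\begin{equation}\label{kkt}
\nabla f(z')+\sum_l\mu'_l\nabla\hat g_l(z')=(\nabla\varphi(x'),0),\qquad\mu'_l\,\hat g_l(z')=0.
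\end{equation}
The $t$-component reads $\sum_l\mu_l'=\partial_tf(z')$, so $\mu'$ is uniformly bounded.

Fix $E$, $q$, and $\kappa$ as in Proposition \ref{grad}(iii). It suffices to prove the theorem for almost every $x\in E$. The constants $c,C,C_0,C_1,\dots$ depend only on the data, the boxes, and $\kappa$. Let $C_0\geq 1$ be a Lipschitz constant of $\gamma$. We consider all small $\sigma=2^{-j}$ and put
\[
r:=\sigma^{2/k},\qquad R:=c\,\sigma^{1/(k-1)},
\]
with a small $c>0$. As $k>2$, the numbers $\sigma/r$, $r/R$, and $R$ tend to zero with $\sigma$. Steps 2 and 3 are carried out for each of the finitely many boxes.

\emph{Step 2: counting the crossings.} Divide $\R^d$ into closed grid cubes $Q=Q_x\times Q_v$ of side $r$. Call $Q$ a \emph{switching cube} if both of the following hold:
\begin{itemize}
\item[(a)] some $(w,t)\in N'$ satisfies $w\in Q$ and $|t-\gamma(w)|\leq C_0\sigma$;
\item[(b)] for some $l,l'$, there is a point of $Q$ where $\gamma_l=\gamma_{l'}$ and $|\nabla\gamma_l-\nabla\gamma_{l'}|\geq\sigma$.
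\end{itemize}
The cubes with property (a) are covered by $CR^{-d}$ open cubes of side $R$ in the domain of the $\gamma_l$. On one of these, let $a$ be the Taylor polynomial of degree $\lfloor k\rfloor$ of $\gamma_l-\gamma_{l'}$ at the center, and let $b:=a-(\gamma_l-\gamma_{l'})$. If $c$ is small, then $|\nabla b|\leq CR^{k-1}\leq\kappa':=\sigma/(3\sqrt d)$. At a point as in (b), we have $a=b$ and $|\nabla a|\geq\sigma-\kappa'\geq2\sqrt d\,\kappa'$. By Lemma \ref{cross} with $\rho=2\sqrt d\,r$, the switching cubes have total volume at most $CR^{-d}\,rR^{d-1}$. Hence
\begin{equation}\label{count}
\text{the number of switching cubes is at most }CR^{-1}r^{1-d}.
\end{equation}

\emph{Step 3: a polynomial model and the exceptional set.} Let $Q$ be a switching cube with center $w_Q$, and put
\[
\Omega:=\{(w,t)\mid w\in Q,\ |t-\gamma(w_Q)|\leq C_0(\sqrt d+1)r\}.
\]
This box contains all $(w,t)$ with $w\in Q$ and $|t-\gamma(w)|\leq C_0\sigma$. By (a) it meets $N'$, so for small $\sigma$ it stays at a fixed distance from the complement of $N$. Let $P$ and $P_l$ be the Taylor polynomials of degree $\lfloor k\rfloor$ of $f$ and $\hat g_l$ at the center of $\Omega$. Since $r^k=\sigma^2$, their errors on $\Omega$ are at most $C_1\sigma^2$, and the errors of their gradients are at most $C_1\sigma^2/r$.

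Put $\tilde L:=P+\sum_l\mu_lP_l$. Let $\cK$ be the compact set of all $(z,\mu)$ such that $z\in\Omega$ and, for all $l$,
\[
0\leq\mu_l\leq C_2,\qquad P_l(z)\leq C_1\sigma^2,\qquad\mu_l\big(P_l(z)+C_1\sigma^2\big)\geq0,\qquad|\nabla_y\tilde L(z,\mu)|\leq C_2\sigma^2/r.
\]
We choose $C_2$ so that $\cK$ contains every pair $(z',\mu')$ from \eqref{kkt} with $z'\in\Omega$. Let $A\subseteq Q_x$ be the projection of $\cK$, and define on $A$
\[
\varphi_Q(x):=\min\{P(x,y)\mid(x,y,\mu)\in\cK\}.
\]
If $(z,\mu)\in\cK$, then increasing $t$ by $2C_1\sigma^2$ makes $z$ feasible. Therefore
\begin{equation}\label{Qlow}
\varphi_Q\geq\varphi-C_3\sigma^2\quad\text{on }A.
\end{equation}
On the other hand, each pair from \eqref{kkt} with $z'\in\Omega$ satisfies
\begin{equation}\label{Qup}
\varphi_Q(x')\leq P(z')\leq\varphi(x')+C_1\sigma^2.
\end{equation}
It thus belongs to $\cK':=\{(x,y,\mu)\in\cK\mid P(x,y)\leq\varphi_Q(x)+(C_1+C_3)\sigma^2\}$.

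Let $A_0$ be the largest open subset of $A$ on which $\varphi_Q$ is $C^2$. For $i=1,\dots,n$, put
\[
\Delta_i:=\{x\in A_0\mid|\partial_{x_i}\tilde L(x,y,\mu)-\partial_i\varphi_Q(x)|>C_4\sigma\text{ for some }(x,y,\mu)\in\cK'\}.
\]
By (S1), the complexities of all these objects are bounded independently of $Q$, $\sigma$, and $C_4$.

We claim that, if $C_4$ is large, $\Delta_i$ contains no segment of length $\sigma$ parallel to $e_i$. Suppose that $x(s)=x(0)+se_i$, $0\leq s\leq\sigma$, is such a segment. By (S1), choose $(y(s),\mu(s))$ as in the definition of $\Delta_i$, with bounded complexity. By (S2), $[0,\sigma]$ consists of finitely many points and at most $C$ open intervals with the following properties. On each interval, $y$ is $C^1$; the coordinates of $y$ and the functions $P_l$ and $P-\varphi_Q$ are monotone along the curve; and each $\mu_l$ is either identically zero or positive. On such an interval, the chain rule gives
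\[
\partial_{x_i}\tilde L-\partial_i\varphi_Q=\frac{d}{ds}(P-\varphi_Q)+\sum_l\mu_l\frac{d}{ds}P_l-\nabla_y\tilde L\cdot\dot y.
\]
Now $0\leq P-\varphi_Q\leq C\sigma^2$, we have $|P_l|\leq C_1\sigma^2$ where $\mu_l>0$, and each coordinate of $y$ ranges over an interval of length at most $Cr$. By monotonicity, the absolute value of each term on the right has integral at most $C\sigma^2$. Summing over the intervals gives $C_4\sigma^2\leq C\sigma^2$, with $C$ independent of $C_4$. This proves the claim, and we fix $C_4$ accordingly. In particular, every point of $\Delta_i$ is within distance $\sigma$ of $\bd\Delta_i$.

Next fix $M$ with
\begin{equation}\label{M}
M\geq72\sqrt n,\qquad\kappa M/8>20\kappa+C_1+C_3.
\end{equation}
Put $\rho:=M\sigma$ and
\begin{gather*}
Z_i:=\{x\in A_0\mid|\partial_i\varphi_Q-q_i|\leq\kappa\rho,\ |\nabla\partial_i\varphi_Q|\geq2\sqrt n\,\kappa\},\\
\mathcal B_Q:=\Big(\bd A\cup\bd A_0\cup\bigcup_i\Delta_i\cup\bigcup_iZ_i\Big)^{\rho}.
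\end{gather*}
By (S4), the claim, and Lemma \ref{cross}, we have $\vol\mathcal B_Q\leq C\sigma r^{n-1}$.

Let $\mathcal B_\sigma$ be the union of the sets $\mathcal B_Q$, over all switching cubes of all boxes, together with the points of $X$ within distance $2\sigma$ of a wall of the $r$-grid of $\R^n$. By \eqref{count},
\begin{equation}\label{measure}
\vol\mathcal B_\sigma\leq C\sigma R^{-1}r^{1-m}+C\sigma/r\leq C\sigma^{\epsilon}+C\sigma^{1-2/k},
\end{equation}
where
\[
\epsilon:=1-\frac1{k-1}-\frac{2(m-1)}k=\frac{k^2-2mk+2m-2}{k(k-1)}.
\]
The larger root of the numerator is $k_m$, so $\epsilon>0$, and \eqref{measure} is summable over $\sigma=2^{-j}$. By the Borel--Cantelli lemma, almost every $x\in E$ is a density point of $E$ and lies outside $\mathcal B_\sigma$ for all small $\sigma$. Fix such an $x$. We show in the next two steps that, for all sufficiently small $\sigma$,
\begin{equation}\label{goal}
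|\nabla\varphi(x')-q(x)|\leq C\sigma\qquad\text{for all }x'\in X'\cap B(x,\sigma).
\end{equation}
Given $x'$, take $z'=(w',t')=(x',v',t')\in\gph S$, a box $N'\ni z'$, a vector $\mu'$ as in \eqref{kkt}, and a grid cube $Q\ni w'$. Note that $B(x,2\sigma)\subseteq Q_x$.

\emph{Step 4: the case without a crossing.} Suppose that $t'>\gamma(w')+C_0\sigma$, or that $Q$ is not a switching cube. We first show that
\begin{equation}\label{semi}
\varphi(x'+h)\leq\varphi(x')+\nabla\varphi(x')\cdot h+C\sigma^2\qquad(|h|\leq\sigma).
\end{equation}
If $t'>\gamma(w')+C_0\sigma$, then $\mu'=0$ and $y'$ is feasible at $x'+h$, which gives \eqref{semi}.

Otherwise (a) holds, so (b) fails. The closed sets $\{\gamma_l=\gamma\}$ cover the connected set $(x'+\sigma\B)\times\{v'\}\subseteq Q$. Any two indices whose sets meet this ball are thus joined by a chain of at most $p$ indices, in which consecutive functions agree at some point of the ball. As (b) fails, all their gradients differ by at most $C\sigma$ on the ball. Let $\gamma_l=\gamma$ at $w'$ and $\gamma_{l'}=\gamma$ at $(x'+h,v')$. The increment $\delta(h):=\gamma(x'+h,v')-\gamma(w')$ lies between the corresponding increments of $\gamma_l$ and $\gamma_{l'}$. Hence
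\[
|\delta(h)-\nabla_x\gamma_l(w')\cdot h|\leq C\sigma^2\qquad\text{whenever }\mu'_l>0.
\]
The point $(x'+h,v',t'+\delta(h))$ is feasible, and the value of $f$ there is at most
\[
\varphi(x')+\nabla_xf(z')\cdot h+\Big(\sum_l\mu'_l\Big)\delta(h)+C\sigma^2.
\]
Together with \eqref{kkt}, this proves \eqref{semi}.

Write $q(x)-\nabla\varphi(x')=\beta e$ with $\beta\geq0$ and $|e|=1$. Since $x$ is a density point, for small $\sigma$ every ball of radius $\sigma/4$ in $B(x,2\sigma)$ meets $E$. So there is $h$ with $|h-\sigma e/2|<\sigma/4$ and $x'+h\in E$. Combining \eqref{Elow} at $x'+h$, \eqref{semi}, and \eqref{Eup} at $x'$, we get $\beta\sigma/4\leq\beta\,e\cdot h\leq C\sigma^2$. This is \eqref{goal}.

\emph{Step 5: the case with a crossing.} Now let $Q$ be a switching cube and $t'\leq\gamma(w')+C_0\sigma$. Then $z'\in\Omega$, so $(z',\mu')\in\cK'$ and $x'\in A$. As $x\notin\mathcal B_Q$, the ball $O:=B(x,3\sigma)$ misses $\bd A$, $\bd A_0$, and all $\Delta_i$ and $Z_i$. Hence $O\subseteq A$, and then $O\subseteq A_0$ by (S3). By \eqref{kkt}, $\nabla\varphi(x')$ differs from $\nabla_x\tilde L(z',\mu')$ by at most $C\sigma^2/r$. Since $x'$ lies in no $\Delta_i$, it follows that
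\begin{equation}\label{close}
|\nabla\varphi(x')-\nabla\varphi_Q(x')|\leq C\sigma.
\end{equation}

Put $\omega_i:=\partial_i\varphi_Q-q_i$ and $\Phi:=\varphi_Q-\ell_x$. Since $O$ misses $Z_i$, we have $|\nabla\omega_i|\leq3\sqrt n\,\kappa$ at the points of $O$ where $|\omega_i|\leq\kappa\rho$. So the truncation of $\omega_i$ to $[-\kappa\rho,\kappa\rho]$ oscillates on $O$ by at most $18\sqrt n\,\kappa\sigma\leq\kappa\rho/4$. Also $|\partial_i\Phi-\omega_i|\leq3\kappa\sigma\leq\kappa\rho/8$ on $O$. According to whether $|\omega_i(x')|\leq\kappa\rho/2$ or not, each index $i$ is therefore of one of two types:
\begin{itemize}
\item[(I)] $|\partial_i\Phi|\leq\kappa\rho$ on $O$;
\item[(II)] $\partial_i\Phi$ has constant sign and $|\partial_i\Phi|\geq\kappa\rho/8$ on $O$.
\end{itemize}
Suppose that some index, say $i=1$, is of type (II). After reflecting coordinates, $\partial_i\Phi<0$ for all indices of type (II). Then $\partial_i\Phi\leq\kappa\rho$ on $O$ for all $i$, and $\partial_1\Phi\leq-\kappa\rho/8$. By \eqref{Qup} and \eqref{Eup}, $\Phi(x')\leq(\kappa+C_1)\sigma^2$. Hence
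\[
\Phi\leq(2\kappa+C_1-\kappa M/8)\,\sigma^2\quad\text{on the cube }x'+\sigma e_1+[0,\sigma/(nM)]^n\subseteq O.
\]
This cube fills a fixed proportion of $O$, so it meets $E$ when $\sigma$ is small. But $\Phi\geq-(C_3+18\kappa)\sigma^2$ on $E\cap O$, by \eqref{Qlow} and \eqref{Elow}. This contradicts \eqref{M}. So all indices are of type (I), and $|\nabla\varphi_Q(x')-q(x)|\leq\sqrt n\,\kappa M\sigma$. With \eqref{close}, this proves \eqref{goal}.

\emph{Step 6: conclusion.} The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{Cla}. So \eqref{goal} shows that almost all of $E$ is covered by the closed sets
\[
E^j:=\{x\in E\mid\bar\partial\varphi(x')\subseteq q(x)+C|x'-x|\B\text{ whenever }|x'-x|<1/j\},\qquad j\in\mathbb N.
\]
We finish as in the proof of Stepanov's theorem. Let $x\in E^j$ be a density point of $E^j$ with $\nabla q(x)=H(x)$. For $x'\to x$, choose $x''\in E^j$ with $|x''-x'|=o(|x'-x|)$. Then
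\[
\bar\partial\varphi(x')\subseteq q(x'')+C|x'-x''|\B\subseteq q(x)+H(x)(x'-x)+o(|x'-x|)\B,
\]
which is \eqref{main2}. Expansion \eqref{taylor} follows from the mean value theorem \cite[Theorem 2.3.7]{Cla}, applied to the difference of $\varphi$ and the quadratic polynomial.
\end{proof}

We can now answer the question of the introduction in terms of generalized Hessians.

\begin{cor}\label{cor}
Suppose that $f$ and $g$ are of class $C^k$ with $k>k_m$, or that they are of class $C^{m+1}$ and $g$ does not depend on $x$. Then for almost every $x$ we have $\bar\partial\varphi(x)=\{\nabla\varphi(x)\}$ and, for all $y\in S(x)$, $u\in\Lambda(x,y)$, and $x^*\in\R^n$,
\begin{equation}\label{reverse}
\cH(x,y,u)(x^*)=\widehat\partial^2\varphi(x|\nabla\varphi(x))(x^*)\subseteq\partial^2\varphi(x|\nabla\varphi(x))(x^*).
\end{equation}
If the upper estimate \eqref{upper} holds at such a point, then it is an equality.
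\end{cor}
\begin{proof}
In the second case, $\varphi$ is locally the minimum of $f(\cdot,y)$ over a fixed compact set, and so is locally semiconcave. Thus \eqref{main2} holds almost everywhere in both cases, by Theorem \ref{alex} or Theorem \ref{classical}(ii). As $\bar\partial\varphi$ has nonempty values, the contingent cone to its graph at $(x,\nabla\varphi(x))$ is then the graph of $H(x)$. So the regular generalized Hessian is $\{H(x)x^*\}$, and Theorem \ref{exact} applies.
\end{proof}

\subsection{Data below the critical exponent}
The next construction realizes the count in \eqref{measure}. It produces narrow dips in the graph of $\varphi$. Their total width is small, but their depth is much larger than the square of their spacing.

\begin{thm}\label{sharp}
Let $m\geq2$, $2\leq k<k_m$, and $\varepsilon>0$. There are $C^k$ functions $\alpha$ on $\R^{m-1}$ and $\chi$ on $\R\times\R^{m-1}$ such that the problem
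\begin{equation}\label{counter}
\varphi(x)=\min_{(v,t)\in\R^{m-1}\times\R}\{t\mid\alpha(v)+\chi(x,v)\leq t,\ \alpha(v)-\chi(x,v)\leq t\}
\end{equation}
satisfies {\rm(A)}, and $\varphi$ has no second order Taylor expansion at any point of a subset of $(0,1)$ of measure at least $1-\varepsilon$.
\end{thm}
\begin{proof}
Put $d:=m-1$. After increasing $k$, we may assume that it is a noninteger in $(2m-1,k_m)$. Then $k^2-2mk+2m-2<0$, that is, $k<2+2d(1-1/k)$. Choose $s\in(0,d)$ with
\begin{equation}\label{s}
k<2+2s(1-1/k),
\end{equation}
and take the cubes from the end of Section \ref{tools}. For a cube $T$ of generation $i\geq1$, let $\omega_T:\R^d\to[0,1]$ be a rescaled copy of a fixed $C^\infty$ function, equal to $1$ on $T$ and supported in the interior of the concentric cube of side $\lambda^{i-1}/2$. Within one generation these supports are disjoint. Let $\zeta$ be a $C^\infty$ function equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$.

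\emph{A single block.} Given an integer $b\geq1$ and $\delta\in(0,1/4]$, put
\[
\rho:=\lambda^b,\qquad N:=2^{db}=\rho^{-s},\qquad R:=\rho^{1-s/k},\qquad\text{so that }R^k=N\rho^k.
\]
With $\mathcal T_i$ the family of cubes of generation $i$, define
\begin{gather*}
\Gamma:=\sum_{i=1}^b2^{-di}\sum_{T\in\mathcal T_i}\dig(T)\,\omega_T,\qquad\alpha_{b,\delta}:=-\delta\rho^k\sum_{T\in\mathcal T_{b+1}}\omega_T,\\
\chi_b(x,v):=R^k\big(\zeta(v)\sin(x/R)-\tfrac12\Gamma(v)\big).
\end{gather*}
Since $\|\Gamma\|_{C^k}\leq C\sum_{i\leq b}\lambda^{(s-k)i}\leq CR^{-k}$, the $C^k$ norms of $\alpha_{b,\delta}$ and $\chi_b$ are bounded independently of $b$ and $\delta$.

The function $\frac12\Gamma$ is constant on each cube of generation $b$, and these constants form the set $\mathcal G:=\{i/(2N)\mid0\leq i<N\}$. The function $\alpha_{b,\delta}$ vanishes outside these cubes and has minimum $-\delta\rho^k$ on each of them. Hence
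\[
\varphi_{b,\delta}(x):=\min_{v\in[-1,2]^d}\big(\alpha_{b,\delta}(v)+|\chi_b(x,v)|\big)=\rho^k\min\big\{0,\ N\dist(\sin(x/R),\mathcal G)-\delta\big\}.
\]
This is negative only if $\sin(x/R)$ lies in a subset of $[-1/4,3/4]$ of measure at most $2\delta$. So, with an absolute constant $C$,
\begin{equation}\label{narrow}
\vol\{x\in(0,1)\mid\varphi_{b,\delta}(x)<0\}\leq C\delta.
\end{equation}
Let $F_b:=\{x\mid0\leq\sin(x/R)\leq1/2\}$. Since $|\cos(x/R)|\geq1/2$ on $F_b$,
\begin{equation}\label{deep}
\text{each }x\in F_b\text{ is within distance }R/N\text{ of a point where }\varphi_{b,\delta}=-\delta\rho^k.
\end{equation}
Finally, by \eqref{s},
\begin{equation}\label{ratio}
\rho^k/(R/N)^2=\rho^{\,k-2-2s(1-1/k)}\to\infty\qquad\text{as }b\to\infty.
\end{equation}

\emph{Assembling the blocks.} Choose affine bijections $\iota_j$ of $\R^d$, $j\geq1$, such that the sets $\iota_j^{-1}([-1,2]^d)$ are disjoint and lie in $\B$. Choose $c_j>0$ so small that $\sum_jc_j(1+\|\nabla\iota_j\|)^{k}<\infty$, and $\delta_j\in(0,1/4]$ with $C\sum_j\delta_j\leq\varepsilon$. By \eqref{ratio}, we can then choose $b_j\to\infty$ such that the associated numbers satisfy $c_j\delta_j\rho_j^k\geq j(R_j/N_j)^2$. Let $\alpha_0\geq0$ be a $C^\infty$ function that vanishes on $\B$ and tends to infinity at infinity. Put
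\[
\alpha(v):=\alpha_0(v)+\sum_jc_j\,\alpha_{b_j,\delta_j}(\iota_jv),\qquad\chi(x,v):=\sum_jc_j\,\chi_{b_j}(x,\iota_jv).
\]
Both series converge in the $C^k$ norm. In \eqref{counter}, the MFCQ holds at all feasible points, in the direction of increasing $t$. Solutions exist and are bounded because of $\alpha_0$. Moreover,
\[
\varphi=\min_v(\alpha+|\chi|)=\inf_jc_j\,\varphi_{b_j,\delta_j}\leq0.
\]
By \eqref{narrow}, $\varphi=0$ on a subset of $(0,1)$ of measure at least $1-\varepsilon$.

The sets $F_{b_j}$ are periodic, fill one sixth of each period, and have periods tending to zero. So $\limsup_jF_{b_j}$ fills at least one sixth of every interval, and it has full measure by the Lebesgue density theorem. Let $x$ be a point of this set with $\varphi(x)=0$. By \eqref{deep}, for infinitely many $j$ there is $x_j\neq x$ with
\[
|x_j-x|\leq R_j/N_j,\qquad\varphi(x_j)\leq-j|x_j-x|^2.
\]
Since $x$ maximizes $\varphi$, a second order expansion at $x$ would have no linear term. It would give $\varphi(x_j)\geq-C|x_j-x|^2$, a contradiction.
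\end{proof}

For $m\geq2$ and $m+1\leq k<k_m$, Theorem \ref{exact} still applies to this example. The two exponents therefore describe different properties: in this range, \eqref{H} returns the approximate Hessian almost everywhere, although the true Hessian may be missing on most of an interval. The example also shows that a value function satisfying (A), with data of class $C^{2m-1}$, need not be locally a difference of convex functions.

\section{Final discussion and open points}\label{final}
For sufficiently smooth data, Corollary \ref{cor} justifies the use of \eqref{H} as a second order oracle, as proposed in \cite{Zem}. At almost every parameter, one may take any global solution and any multiplier and evaluate \eqref{pinv}. The result is the Hessian of $\varphi$, however singular the system is. This is not a convergence theorem for Newton's method, whose iterates may fall into the exceptional null set or converge to it.

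The inclusion in \eqref{reverse} can be strict on a set of positive measure, even for $C^\infty$ data. To see this, let $\mathcal C\subset\R$ be a Cantor set of positive measure. Let $\omega\in C^\infty(\R)$ vanish on $\mathcal C$ and have a simple zero in each bounded complementary interval. Consider
\[
\varphi(x)=\min\{y\,\omega(x)\mid0\leq y\leq1\}=\min\{0,\omega(x)\}.
\]
Over each simple zero, $\gph\bar\partial\varphi$ contains a vertical segment, and the regular normal cone at its midpoint is $\R\times\{0\}$. These midpoints accumulate at $(x,0)$ for every $x\in\mathcal C$. Hence $\partial^2\varphi(x|0)(0)=\R$ on $\mathcal C$, whereas $\cH(x,y,u)(0)=\{0\}$ there. So the upper estimate \eqref{upper} needs extra conditions even to hold almost everywhere, while the opposite inclusion does not.

The MFCQ cannot simply be dropped. Let $m=p=1$ and $f(x,y)=y$, and let $g\geq0$ be a $C^\infty$ function that vanishes exactly on the graph of a given continuous function. Then $\varphi$ is that function.

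We have not decided whether Theorem \ref{alex} holds at the endpoint $k=k_m$. There the bound \eqref{measure} is no longer summable, while the ratio in \eqref{ratio} no longer tends to infinity. For $m\geq2$, this is the only exponent $k\geq2$ left open.

\begin{thebibliography}{99}
\bibitem{BPT} J. Bolte, E. Pauwels, and C. Traor\'e. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.
\bibitem{BS} J.F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BKK} S. B\"utikofer, D. Klatte, and B. Kummer. On second-order Taylor expansion of critical values. \emph{Kybernetika}, 46:472--487, 2010.
\bibitem{Cla} F.H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
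\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{Fia} A.V. Fiacco. \emph{Introduction to Sensitivity and Stability Analysis in Nonlinear Programming}. Academic Press, 1983.
\bibitem{GD} J. Gauvin and F. Dubeau. Differential properties of the marginal function in mathematical programming. \emph{Math. Programming Stud.}, 19:101--119, 1982.
\bibitem{JHHZ} X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.
\bibitem{KKWN} J. Kwon, D. Kwon, S. Wright, and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753, 2023.
\bibitem{Mra} C.G.T. de A. Moreira. Hausdorff measures and the Morse--Sard theorem. \emph{Publ. Mat.}, 45:149--162, 2001.
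\bibitem{Mor} A.P. Morse. The behavior of a function on its critical set. \emph{Ann. of Math.}, 40:62--70, 1939.
\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sha} A. Shapiro. Second-order derivatives of extremal-value functions and optimality conditions for semi-infinite programs. \emph{Math. Oper. Res.}, 10:207--219, 1985.
\bibitem{SR} J.E. Spingarn and R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4:425--430, 1979.
\bibitem{Ste} E.M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.
\bibitem{Won} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159:177--184, 1993.
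\bibitem{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.
\bibitem{Yom2} Y. Yomdin. On functions representable as a supremum of a family of smooth functions. \emph{SIAM J. Math. Anal.}, 14:239--246, 1983.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{Zem} A.B. Zemkoho. Estimates of generalized Hessians for optimal value functions in mathematical programming. arXiv:1710.05887.
\end{thebibliography}
\end{document}
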